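\documentclass[letterpaper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vst}{V^{\mathrm{st}}}

\title{Optimal Sequential Assignment of Heterogeneous Objects with Capacity Constrained Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal with commitment assigns $k$ objects of different qualities to $n\ge k$ agents who arrive one at a time. There are no transfers, and at most $m$ agents can be verified. Types are i.i.d., payoffs are linear in quality, and past decisions are public. We find the optimal mechanism for all $n$, $m$ and qualities, which answers a question left open by Taori (2026). In each state, given the continuation values, one scalar index determines a cutoff and a default. Reports below the cutoff receive the default, and reports above it enter a lottery between an unverified object and a verified one. We then reduce the large-market problem to a choice of the objects that carry the checks, and determine the cost of sequential arrival. Suppose the type density is bounded away from zero and $k/n$ is bounded away from one. The total loss against the best static mechanism is then $O(\log n)$ for qualities bounded away from zero, and $O(n^{1/3})$ for arbitrary qualities in $(0,1]$. The exponent $1/3$ is attained with uniform types and two qualities whose ratio grows with $n$.
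\end{abstract}

\section{Introduction}

A principal hands out objects of different qualities to agents who appear one after another and cannot wait. She would like better objects to go to higher types, but types are private and every agent wants a better object. She cannot use money. Her instrument is a fixed stock of checks, each of which reveals one agent's type. \citet{taori} solves this problem for identical objects and leaves the heterogeneous case open. We solve that case for i.i.d.\ types and payoffs linear in quality, the specification of \citet{dlr}.

Think of a housing office that has apartments of several sizes, sees one family at a time, and can afford only a few home visits. A family that is promised a small apartment has something to lose by exaggerating its need, so an occasional visit keeps it honest. A visit also deters more when a larger apartment is at stake. Each object is therefore both something to allocate and a substitute for checks. Giving it away today removes it from both roles tomorrow.

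Our main result (Theorem~\ref{thm:opt}) resolves this trade-off. In every state the principal names a default, which is one of the objects or nothing. Low reports receive the default. A high report receives one of two prizes, the first without verification and the second with it. The odds are set so that every lie is worth exactly as much as the default. Given the continuation values, the cutoff, the default, both prizes and the odds follow explicitly from a single index. With identical objects, random verification is optimal only as a matter of indifference. With heterogeneous objects it can be necessary, and forgoing it can forfeit almost all of the gain from verification (Proposition~\ref{prop:det}).

In a large market the problem simplifies further (Theorems~\ref{thm:fluid} and~\ref{thm:upper}). It is nearly optimal to attach the checks to objects before anyone arrives. Once that choice is made, the large-market assignment and its value have closed forms. Under an explicit scarcity condition, the checks belong on the $m$ best objects.

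Finally, we measure what sequential arrival costs relative to the best static mechanism (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Let the type density be bounded away from zero, and let agents outnumber objects by a fixed factor. The total loss is $O(\log n)$ if the objects are identical, and also if there is a check for every object. When heterogeneity and scarce checks are combined, the worst-case loss is of order exactly $n^{1/3}$. Without the excess of agents it is of order exactly $\sqrt n$.

\section{Literature Review}

\citet{dlr} solve the sequential assignment of heterogeneous objects when types are observed, and \citet{gm} implement their policy with transfers. \citet{bdl} introduce allocation with costly verification and no transfers, and \citet{ev} study it for one object and sequential arrivals. A hard limit on checks is studied by \citet{ek} in a static model and by \citet{taori} in a sequential one, in both cases with identical objects. \citet{ps} allow different qualities but assume a free, imperfect signal about each agent.

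The closest work on heterogeneous objects is \citet{hl}, whose model is static and has a constant cost per check. They show that optimal mechanisms keep unverified quality independent of the report and evaluate unverified assignments by mean-preserving scores. They also show that lotteries can be necessary. Their scores are characterised as solutions of a minimisation over functions. They solve it explicitly for i.i.d.\ binary types, where better items are checked first. We use both devices, constant unverified quality and mean-preserving scores. What is new in Theorem~\ref{thm:opt} is that in the sequential problem with a hard capacity, the score and the mechanism can be written down for a continuum of types. Our index generalises the threshold equation of \citet{bdl}.

Logarithmic losses in online selection with observed types go back to \citet{lueker}; see also \citet{bray}. Our upper bounds borrow from \citet{ggpw} the idea of re-solving an assignment problem so that the remaining supply stays a uniformly random subset of the initial supply. The incentive constraints require a different analysis of the resulting loss, and they are the source of the exponent $1/3$.

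Section~\ref{sec:model} sets out the model and Section~\ref{sec:opt} derives the optimal mechanism. Section~\ref{sec:large} treats large markets, and Section~\ref{sec:end} concludes. Four technical lemmas are proved in the Appendix.

\section{Model}\label{sec:model}

There are $k\ge1$ objects with qualities $1\ge x_1\ge\dots\ge x_k>0$, and $n\ge k$ agents who arrive in a fixed order. An agent can receive at most one object, and only on arrival. Types are private and i.i.d. Their distribution $F$ is atomless, has full support on $[0,1]$, and has mean $\mu$. We write $\bar F=1-F$. If agent $i$ has type $t$ and receives quality $x$, the principal earns $tx$ and the agent earns $\lambda_i(t)x$, where $\lambda_i(t)>0$. Receiving nothing is worth zero to both. The principal can perfectly verify at most $m$ agents, may withhold objects, and commits to a mechanism. Each agent observes all earlier assignments and verifications.

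As in \citet{bdl} and \citet{taori}, it suffices to consider truthful direct mechanisms in which a detected liar receives nothing. There is no reason to verify an agent who would receive nothing anyway. A \emph{state} $s=(r,S,m')$ records the number of agents, the set of objects and the number of checks that remain. After each history, a mechanism applies a \emph{rule}. A truthful report $t$ receives object $j$ with verification with probability $p_j(t)$, and without verification with probability $q_j(t)$. It receives nothing with the remaining probability $q_0(t)$. Put
\[
P(t)=\sum_{j\in S}p_j(t)x_j,\qquad Q(t)=\sum_{j\in S}q_j(t)x_j .
\]
A false report $t'$ yields expected quality $Q(t')$. Hence a rule is incentive compatible (IC) if and only if some number $\beta$, its \emph{guarantee}, satisfies
\begin{equation}\label{eq:ic}
Q(t)\le\beta\le P(t)+Q(t)\qquad\text{for all }t .
\end{equation}
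Let $V(s)$ be the principal's optimal expected payoff from state $s$, and write $V$ for its value at the initial state. It is zero when no agents or no objects remain.

\section{Optimal Mechanism}\label{sec:opt}

Fix a state with $r\ge1$ and $S\ne\emptyset$. The continuation values are
\[
a_0=V(r-1,S,m'),\quad a_j=V(r-1,S\setminus j,m'),\quad b_j=V(r-1,S\setminus j,m'-1).
\]
If $m'=0$ we put $b_j=-\infty$, which stands for the requirement $p_j=0$. The principal can always ignore an object or a check, so
\begin{equation}\label{eq:order}
b_j\le a_j\le a_0\qquad(j\in S).
\end{equation}
An agent's incentives involve only the rule applied to her. By backward induction, $V(s)$ is therefore the supremum of $\E\,\Pi(t)$ over IC rules, where
\[
\Pi(t)=q_0(t)a_0+\sum_{j\in S}q_j(t)(tx_j+a_j)+\sum_{j\in S}p_j(t)(tx_j+b_j).
\]
Define
\[
\phi(t)=\max_{j\in S}\,(tx_j+b_j),\qquad \Gamma(y)=\min_{j\in S}\frac{y-a_j}{x_j}.
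\]
Here $\phi(t)$ is the best payoff from verifying type $t$, and $\Gamma(y)$ is the type at which the best unverified assignment of an object pays $y$. The \emph{index} of the state is
\begin{equation}\label{eq:index}
w=\min\bigl\{y\ge a_0:\ \E\,\Gamma(\max\{y,\phi(t)\})\ge\mu\bigr\}.
\end{equation}
The expectation is continuous, nondecreasing and unbounded in $y$. So $w$ exists, and the expectation equals $\mu$ at $y=w$ whenever $w>a_0$.

\begin{defn}
A \emph{default-and-upgrade mechanism} uses the following rule in every state.
\begin{enumerate}[label=(\roman*)]
\item If $w=a_0$, the default is nothing. Otherwise it is an object attaining the minimum in $\Gamma(w)$. Let $\beta$ be the quality of the default, with $\beta=0$ for nothing.
\item A report with $\phi(t)\le w$ receives the default without verification.
\item For a report with $\phi(t)>w$, let $j(t)$ attain the minimum in $\Gamma(\phi(t))$ and let $j^*(t)$ attain the maximum in $\phi(t)$. With probability $\beta/x_{j(t)}$ the agent receives $j(t)$ without verification. Otherwise she is verified and, if truthful, receives $j^*(t)$.
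\end{enumerate}
\end{defn}

Because $\phi$ is monotone, case (iii) applies to the reports above a cutoff.

\begin{thm}\label{thm:opt}
Every default-and-upgrade mechanism is incentive compatible and optimal, and
\[
V(s)=\E\max\{w,\phi(t)\}.
\]
Above the cutoff, the qualities of both prizes and the probability of verification are nondecreasing in the report.
\end{thm}

The idea is that if unverified quality is the same for all reports, the principal may value it using any score with mean $\mu$ in place of the true type. We give each high type the score that makes her indifferent about verifying it, so that she is willing to use the odds that incentives require. All low types share one score. Equation~\eqref{eq:index} raises this common score until the mean is restored.

\begin{proof}
We solve the one-period problem for arbitrary numbers satisfying \eqref{eq:order}, since we use this generality later. Let
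\[
Z(t)=\max\{w,\phi(t)\},\qquad \sigma(t)=\Gamma(Z(t)),\qquad v(t)=\max\{t,\sigma(t)\}.
\]
For any rule and any $\beta$, expanding both sides gives
\begin{equation}\label{eq:score}
t(P+Q)=vP+\sigma Q+(t-\sigma)\beta-(t-\sigma)^+(\beta-Q)-(\sigma-t)^+(P+Q-\beta).
\end{equation}
Consequently
\begin{equation}\label{eq:id}
\Pi(t)=Z(t)+(t-\sigma(t))\beta-D(t),
\end{equation}
where
\begin{align*}
D={}&q_0(Z-a_0)+\sum_{j\in S}q_j(Z-\sigma x_j-a_j)+\sum_{j\in S}p_j(Z-vx_j-b_j)\\
&+(t-\sigma)^+(\beta-Q)+(\sigma-t)^+(P+Q-\beta).
\end{align*}
By construction $Z\ge a_0$, $Z\ge tx_j+b_j$, and $Z\ge\sigma x_j+a_j\ge\sigma x_j+b_j$. If the rule satisfies \eqref{eq:ic}, every term of $D$ is therefore nonnegative. Since $\E\sigma\ge\mu$ and $\beta\ge0$, we obtain $\E\Pi\le\E Z$.

Now consider the default-and-upgrade rule. The function $\Gamma$ is concave with slopes $1/x_j$, so the quality of a minimiser is nondecreasing in the argument. Thus $x_{j(t)}$ is nondecreasing and at least $\beta$, and the lottery is well defined. Convexity of $\phi$ shows in the same way that $x_{j^*(t)}$ is nondecreasing. Every report has $Q(t)=\beta$, so the rule is IC.

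Below the cutoff, $P=0$ and the choice of default gives $D=0$. Above it,
\begin{equation}\label{eq:below}
\sigma(t)\le\frac{\phi(t)-a_{j^*(t)}}{x_{j^*(t)}}\le t .
\end{equation}
Hence $v=t$, and the choice of the two prizes again gives $D=0$. Finally, either $\beta=0$ or $\E\sigma=\mu$. By \eqref{eq:id}, $\E\Pi=\E Z$.
\end{proof}

The equality conditions in this proof describe all optimal mechanisms.

\begin{cor}\label{cor:all}
An IC mechanism is optimal if and only if, after almost every history on its path at which objects remain, its rule has $D=0$ almost everywhere and $\beta(\E\sigma-\mu)=0$.
\end{cor}

If all qualities equal one, Theorem~\ref{thm:opt} reads $V(s)=\max\{\E\max\{a_0,t+b_j\},\,\mu+a_j\}$. These are the two options compared by \citet{taori}. If $m'\ge|S|$, then $b_j=a_j$ and $w=a_0$, and we recover the recursion of \citet{dlr}. The next example shows behaviour that neither case has.

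\begin{example}
Take three agents with uniform types, qualities $(1,1,\frac12)$ and one check. In the initial state $a_0=1$. The inferior object has $a_j=b_j=1$, and a superior one has $a_j=\frac{13}{16}$ and $b_j=\frac34$. Equation~\eqref{eq:index} gives $w=1+\frac{3}{16\sqrt2}$, and $V=\frac{681}{512}$. Reports below $\frac38$ receive the inferior object. Reports above $\frac12$ receive a superior object and are verified with probability $\frac12$; by Corollary~\ref{cor:all}, every optimal mechanism does this. Reports in between face a fair lottery between an unverified superior object and a \emph{verified inferior} one. The principal spends the check precisely when the remaining objects are identical, so that she has no further use for it.
\end{example}

\section{Properties of Optimal Assignment in Large Markets}\label{sec:large}

The recursion has polynomially many states when the number of distinct qualities is fixed, but exponentially many in general. We now solve a relaxed problem that describes large markets, and then bound its distance from the optimum.

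\subsection{Attaching checks to objects}

A \emph{stock} $\nu=(\nu_0,\nu_1)$ is a pair of finite measures on the objects. We call $\nu_0$ the untagged supply and $\nu_1$ the tagged supply. We write $|\nu|=|\nu_0|+|\nu_1|$ for the total mass, $\int g\,d\nu_\ell=\sum_jg(x_j)\nu_\ell(j)$, and $N_\ell(y)=\nu_\ell\{j:x_j>y\}$. A rule is \emph{feasible} for $\nu$ if it is IC, verifies only recipients of tagged objects, and assigns each tagged or untagged object with ex ante probability at most its mass. Let $\Phi(\nu)$ be the supremum of $\E[t(P+Q)]$ over feasible rules.

Let $\Theta=\{\theta\in[0,1]^k:\sum_j\theta_j\le m\}$. For $\theta\in\Theta$, define $\nu^\theta_1(j)=\theta_j/n$ and $\nu^\theta_0(j)=(1-\theta_j)/n$. The \emph{relaxed value} is
\[
\bar V=n\sup_{\theta\in\Theta}\Phi(\nu^\theta).
\]
Let $\Vst$ be the optimal payoff when all agents report simultaneously, at most $m$ are verified, and incentives are Bayesian. This is the problem of \citet{ek} with heterogeneous objects. We have
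\[
V\le\Vst\le\bar V .
\]
The first inequality holds because a static mechanism can simulate a sequential one. For the second, each agent's interim rule satisfies \eqref{eq:ic}, and hence so does the average of these rules. The average is feasible for $\nu^\theta$, where $\theta_j$ is the probability that object $j$ goes to a verified agent.

Given a stock with $|\nu|\le1$, arrange each of its two supplies in a list from best to worst. Put $\beta=\int x\,d\nu_0$. For $u\in[0,1]$, let $z(u)$ be the mass of the initial segment of the untagged list that has total quality $\beta u$, and let $\psi(u)=u-z(u)$. The function $\psi$ is concave, with $\psi(0)=0$ and $\psi(1)=1-|\nu_0|\ge|\nu_1|$. Let $h$ be the first point at which $\psi=|\nu_1|$. The \emph{rank} of type $t$ is $u=\bar F(t)$.

\begin{defn}
In the \emph{two-track rule} for $\nu$, a report of rank $u<h$ receives, with probability $z'(u)$, the untagged object at position $z(u)$ without verification. With probability $\psi'(u)$ it is verified and receives the tagged object at position $\psi(u)$. Ranks $u>h$ share the remaining untagged supply through a common lottery.
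\end{defn}

The finitely many breakpoints are treated like neighbouring ranks. Let $H(e)=\int_0^1\min\{e,N_1(y)\}\,dy$ be the total quality of the best tagged objects up to mass $e$, and put
\begin{equation}\label{eq:U}
U(\nu)=\beta\mu+\int_0^1H\bigl(\psi(\bar F(t))\bigr)\,dt .
\end{equation}

\begin{thm}\label{thm:fluid}
\begin{enumerate}[label=(\roman*)]
\item The two-track rule is feasible for $\nu$ and pays $U(\nu)$. The function $U$ is concave, and $\bar V=n\max_{\theta\in\Theta}U(\nu^\theta)$.
\item Let $1\le m<k$ and tag the $m$ best objects. Let $t^*$ be the cutoff type of the resulting two-track rule, and let $\xi(t)$ and $\zeta(t)$ be the tagged and untagged qualities it offers to $t>t^*$. This tagging attains $\bar V$ if
\begin{equation}\label{eq:scarce}
\mu+\int_{t^*}^1F(t)\frac{\xi(t)}{\zeta(t)}\,dt\le t^* .
\end{equation}
For given $F$ and $x_k$, this holds whenever $k<n$ and $m/(n-k)$ is small enough.
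\end{enumerate}
\end{thm}

A high type must receive her guarantee out of the untagged supply. Delivering it with the best untagged objects takes the least probability, and so leaves the most room for verified prizes.

\begin{proof}
(i) The supply left for ranks above $h$ has mass $|\nu_0|-z(h)=|\nu|-h\le1-h$ and total quality $\beta(1-h)$. So the rule is well defined and has $Q\equiv\beta$, which makes it IC. It gives the ranks below $u$ total quality $\beta u+H(\psi(u))$. The payoff of any rule is the integral over $t$ of the total quality given to types above $t$. This yields \eqref{eq:U}.

A unit of quality drawn from objects of quality $x$ takes mass $1/x=\int_0^\infty\mathbf 1\{\rho x\le1\}\,d\rho$. Hence
\begin{equation}\label{eq:z}
z(u)=\int_0^\infty G(u,\rho)^+\,d\rho,\qquad G(u,\rho)=\int x\,\bigl(u-\mathbf 1\{\rho x>1\}\bigr)\,d\nu_0 .
\end{equation}
The function $G$ is linear in $\nu$ and is nonpositive for $\rho>1/x_k$. So $\psi(u)$ and $U$ are continuous and concave in $\nu$.

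Take any rule that is feasible for some $\nu^\theta$. By \eqref{eq:ic}, we can turn verified assignments into unverified ones until $Q$ is constant, without changing the payoff. Let $\nu_0$ and $\nu_1$ be the ex ante distributions of the resulting unverified and verified assignments. They satisfy
\begin{equation}\label{eq:sub}
\nu_0(j)+\nu_1(j)\le1/n\ \text{ for all }j,\qquad|\nu_1|\le m/n .
\end{equation}
The ranks below $u$ receive unverified quality $\beta u$, which takes mass at least $z(u)$. Their verified assignments thus have mass at most $\psi(u)$ and quality at most $H(\psi(u))$. So the rule pays at most $U(\nu)$. Conversely, the two-track rule of a stock satisfying \eqref{eq:sub} is feasible for $\nu^\theta$ with $\theta_j=n\nu_1(j)$. Therefore $\bar V/n$ is the maximum of $U$ over the compact set \eqref{eq:sub}.

It remains to show that a maximiser exhausts every object. Suppose it leaves some of object $j$ unused. Then $|\nu|<1$, so $h<1$ and the common lottery gives nothing with positive probability. By concavity, $\psi'\ge1-|\nu|$ on $[0,h)$. The ranks in this interval therefore receive expected quality at least $\beta+(1-|\nu|)x_k$. In the common lottery, replace a small probability of nothing by object $j$. This preserves \eqref{eq:ic} with a slightly larger guarantee and raises the payoff, a contradiction.

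(ii) Keep $t^*$, $\xi$ and $\zeta$ fixed. For any stock of mass at most one, any $t>t^*$ and $u=\bar F(t)$,
\[
H(\psi(u))\le\xi\,(u-z(u))+\int(x-\xi)^+d\nu_1,\qquad
\beta u\le\zeta\,z(u)+\int(x-\zeta)^+d\nu_0 .
\]
For $t<t^*$ we use $H\le\int x\,d\nu_1$. All three inequalities are tight when the $m$ best objects are tagged. Substituting them in \eqref{eq:U} gives $U(\nu)\le\text{const}+\int\pi_0\,d\nu_0+\int\pi_1\,d\nu_1$, with equality at that tagging, where
\[
\pi_1(x)=t^*x+\int_{t^*}^1(x-\xi)^+dt,\qquad
\pi_0(x)=\mu x+\int_{t^*}^1\frac{\xi}{\zeta}\bigl[(x-\zeta)^+-\bar F(t)x\bigr]dt .
\]
Both functions vanish at zero, and \eqref{eq:scarce} gives $\pi_0'\le t^*\le\pi_1'$. So $\pi_1-\pi_0$ is nonnegative and nondecreasing, and tagging the $m$ best objects maximises the bound over $\Theta$.

Finally, $\psi'\ge1-k/n$ on $[0,h)$ gives $h\le m/(n-k)$. As this ratio tends to zero, $t^*\to1$. Since $\xi/\zeta\le1/x_k$ and $\mu<1$, condition \eqref{eq:scarce} eventually holds.
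\end{proof}

\subsection{The cost of sequential arrival}

The following bounds concern the total payoff, summed over all $n$ agents. They apply to $\Vst-V$ as well, since $\Vst\le\bar V$.

\begin{thm}\label{thm:upper}
\begin{enumerate}[label=(\roman*)]
\item For all $F$, $m$ and qualities, $\bar V-V\le2\sqrt n+2$.
\item Suppose $F$ has a density bounded below by $\underline f>0$, and $k\le(1-\eta)n$ for some $\eta>0$. There is a constant $C$, depending only on $\underline f$ and $\eta$, such that
\[
\bar V-V\le C\min\Bigl\{n^{1/3},\ \frac{\log n}{\gamma}\Bigr\},\qquad
\gamma=\max\Bigl\{x_k,\ \frac1n\sum_{j>m}x_j\Bigr\}.
\]
If in addition $m\ge k$, then $\bar V-V\le C\log n$.
\end{enumerate}
\end{thm}

The proof attaches the checks to objects at the outset. It then uses up all objects at the same rate, in the manner of \citet{ggpw}, so that each agent faces a random sample of the initial stock.

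\begin{proof}
Let $\theta$ attain the maximum in Theorem~\ref{thm:fluid}(i), and put $\nu=\nu^\theta$, so that $\bar V=nU(\nu)=n\Phi(\nu)$. Choose tags publicly by systematic sampling \citep{madow}: draw $\omega$ uniformly from $[0,1)$, and tag object $j$ if
\[
\lfloor\omega+\theta_1+\dots+\theta_j\rfloor>\lfloor\omega+\theta_1+\dots+\theta_{j-1}\rfloor .
\]
Object $j$ is tagged with probability $\theta_j$, and at most $m$ objects are tagged. The number of tags among the first $j$ objects is within one of its mean.

Add $n-k$ blanks, so that there are $n$ items. When $r$ agents and $r$ items remain, let the stock $\hat\nu^r$ give mass $1/r$ to each remaining object, with its tag. Apply a rule that is feasible for $\hat\nu^r$ and pays arbitrarily close to $\Phi(\hat\nu^r)$. If the agent receives nothing, publicly discard one item. Choose it with probability proportional to $1/r$ minus its ex ante probability of being assigned.

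This mechanism is IC and uses at most $m$ checks. In each period, every remaining item leaves with probability exactly $1/r$. By induction, given the tags, the remaining items form a uniformly random $r$-subset. Thus $\E\hat\nu^r=\nu$ and
\begin{equation}\label{eq:sum}
\bar V-V\le\sum_{r=1}^n\bigl[U(\nu)-\E\Phi(\hat\nu^r)\bigr].
\end{equation}
Hats will denote quantities computed from $\hat\nu^r$. Given the tags, $\hat N_\ell(y)$ has variance at most $1/(4r)$, and its mean is within $1/n$ of $N_\ell(y)$. By Lemma~\ref{lem:lip} in the Appendix, the $r$th term of \eqref{eq:sum} is at most $1/\sqrt r+2/n$. This proves (i).

Under the assumptions of (ii), Lemma~\ref{lem:gap} bounds the $r$th term by
\[
C\min\Bigl\{\frac1{r\max\{\beta,x_k\}},\ \sqrt{\frac\beta r}+\frac1r\Bigr\},\qquad\beta=\int x\,d\nu_0 .
\]
Since $\max\{\beta,x_k\}\ge\gamma$, the first entry sums to $O(\log n/\gamma)$. Using the first entry when $\beta\ge r^{-1/3}$ and the second otherwise, the term is $O(r^{-2/3})$, and the sum is $O(n^{1/3})$. If $m\ge k$, tagging every object is optimal, because the two-track rule is then the unconstrained assortative assignment. In that case $\beta=0$ and the second entry sums to $O(\log n)$.
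\end{proof}

Neither exponent can be lowered.

\begin{thm}\label{thm:lower}
Let types be uniform, let $n$ be divisible by four, and let there be $n/2$ objects of quality one. There is an absolute constant $c>0$ such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item Suppose there are $n/4$ further objects of quality $\epsilon\le\frac12$, where $\epsilon n/4$ is an integer, and $m=n/2-\epsilon n/4$. Then $\Vst-V\ge c\min\{\sqrt{\epsilon n},1/\epsilon\}-1$. For $\epsilon$ of order $n^{-1/3}$, this is of order $n^{1/3}$.
\item Suppose there are $n/2$ further objects of quality $\frac12$, and $m=n/4$. Then $\Vst-V\ge c\sqrt n-1$.
\end{enumerate}
\end{thm}

In (i), offering an inferior object as the default lets the principal skip a check with probability $\epsilon$. A static mechanism can fix the total number of skipped checks. A sequential one cannot, because each agent sees the earlier outcomes and must still be deterred. The total therefore fluctuates by about $\sqrt{\epsilon n}$. The principal can bear this mismatch between checks and objects, or correct it by moving the cutoff by about $1/\sqrt{\epsilon n}$ at a total cost of about $1/\epsilon$.

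\begin{proof}
In case (ii) put $\epsilon=\frac12$. In both cases, let $d$ be the total quality of the inferior objects, so that $m=n/2-d$. Taking $c$ small, we may assume $d\ge4$. Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

\emph{Step 1: a static mechanism.} Give the superior objects to the highest $n/2$ reports, and verify $m$ of these chosen at random. Distribute the inferior objects at random among the other agents. Every report yields unverified quality $2d/n$, so the mechanism is IC. The $i$th lowest type has mean $i/(n+1)$, which gives $\Vst\ge3n/8+d/4-1/8$. It suffices to bound $L=3n/8+d/4-V$ from below.

\emph{Step 2: decomposing the loss.} Fix an optimal sequential mechanism. Identity \eqref{eq:id} is algebraic, so we may apply it to each agent's rule with
\[
a_0=0,\quad a_j=-\tfrac38x_j,\quad b_j=a_j-\tfrac18,\quad Z(t)=(t-\tfrac12)^+,\quad\sigma=\tfrac38+Z .
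\]
Here $\E\sigma=\frac12$ and $v=\max\{t,\frac38\}$. In $D$, an unverified object of quality $x$ has coefficient $(1-x)Z$, and a verified one has coefficient $Z+\frac18-(v-\frac38)x$. All terms of $D$ are nonnegative.

Let $\delta_i=\int_0^1D\,dt$ for agent $i$; this is a function of the public history. Let $W$ be the total quality never assigned, and let $K$ be $m$ minus the number of verified recipients. Summing \eqref{eq:id} over agents gives
\begin{equation}\label{eq:L}
L=\E\sum_i\delta_i+\tfrac38\E W+\tfrac18\E K .
\end{equation}
Write $q_\epsilon(t)$ for the probability of an unverified inferior object. The rule of agent $i$ satisfies four estimates.
\begin{enumerate}[label=(\alph*)]
\item A verified inferior object has ex ante probability at most $16\delta_i$, since its coefficient in $D$ is at least $\frac1{16}$.
\item $\int_0^1(\beta-Q)\,dt\le16\delta_i$. For $t\ge\frac7{16}$ we have $t-\sigma\ge\frac1{16}$. For smaller $t$ we have $\beta-Q\le\sum_jp_j$, and every verified object has coefficient at least $\frac1{16}$.
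\item $\int_{1/2}^1q_\epsilon\,dt\le2\sqrt{\delta_i}$, because $\frac12\bigl(\int_{1/2}^1q_\epsilon\,dt\bigr)^2\le\int_{1/2}^1(t-\frac12)q_\epsilon\,dt\le2\delta_i$.
\item $\int_0^{1/4}(P+Q-\beta)\,dt\le8\delta_i$, because $\sigma-t\ge\frac18$ on this interval.
\end{enumerate}
Let $Y$ count the unverified superior assignments and $A$ the verified inferior ones. Let $I$ be the total quality of the unverified inferior assignments. Counting objects and checks gives
\begin{equation}\label{eq:count}
d-W\le Y\le d+K+A,\qquad d-W-A\le I\le d .
\end{equation}
By \eqref{eq:L} and (a), $\E(W+K+A)\le CL$.

\emph{Step 3: a process that is costly to push down.} We define variables $\chi_i$, and write $g_i$ for the mean of $\chi_i$ given the history before agent $i$.

In case (i), let $\chi_i$ be $1$ for an unverified superior assignment, $-\epsilon$ for an unverified inferior one, and $0$ otherwise. Then $\sum_i\chi_i=Y-I\le W+K+2A$. Since $\epsilon q_\epsilon\le Q\le\beta$, estimates (b) and (c) give
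\[
g_i=\int_0^1(Q-2\epsilon q_\epsilon)\,dt\ge(\beta-16\delta_i)-\beta-4\epsilon\sqrt{\delta_i}.
\]
By the Cauchy--Schwarz inequality, $\E\sum_ig_i^-\le16L+4\epsilon\sqrt{nL}$.

In case (ii), let $\chi_i$ be the quality that agent $i$ receives without verification, minus $\frac12$. Then $\sum_i\chi_i=Y+I-2d\le K+A$. Let $\bar q_i$ be the conditional probability that she receives nothing. Since $P+Q\ge(1-q_0)/2$, estimate (d) gives $\beta\ge\frac12-2\bar q_i-32\delta_i$. With (b), this yields $g_i\ge-2\bar q_i-48\delta_i$. As $k=n$, at most $2W$ agents receive nothing. Hence $\E\sum_ig_i^-\le CL$.

\emph{Step 4: conclusion.} If $\E W>d/2$, then $L\ge3d/16$ and we are done. Otherwise, note that in both cases $\sum_i\chi_i^2\ge Y/4\ge(d-W)/4$ by \eqref{eq:count}. Lemma~\ref{lem:mart} therefore applies with $J=d/4$. In case (i) it gives $c\sqrt d\le CL+4\epsilon\sqrt{nL}$. So $L\ge c\min\{\sqrt d,\,d/(\epsilon^2n)\}$, where $d=\epsilon n/4$. In case (ii) it gives $c\sqrt d\le CL$, where $d=n/4$.
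\end{proof}

\subsection{The value of random verification}

Say that a mechanism \emph{verifies deterministically} if, after every public history, each report is verified with probability zero or one. With identical objects, such a mechanism is optimal \citep{taori}. With heterogeneous objects, it may capture an arbitrarily small share of the gain over random assignment.

\begin{prop}\label{prop:det}
Let types be uniform, $k=n$ and $\epsilon\in(0,1)$. Let half of the objects have quality $1$ and half quality $1-\epsilon$, and let $m=\epsilon n/2$. Write $V_0=\frac n2(1-\frac\epsilon2)$ for the payoff of random assignment. Then $V-V_0\ge\epsilon n/8-2\sqrt n-2$, while every IC mechanism that verifies deterministically pays at most $V_0+\epsilon^2n/2$.
\end{prop}

\begin{proof}
In the relaxed problem, give quality $1-\epsilon$ to types below $\frac12$. Give quality $1$ to the others and verify them with probability $\epsilon$. This shows $\bar V\ge V_0+\epsilon n/8$, and Theorem~\ref{thm:upper}(i) gives the first claim.

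For the second, fix a history and put $X=P+Q$. Let $\alpha$ be the ex ante probability of verification, and let $\kappa$ be $1-\epsilon$ times the probability of receiving nothing. Then $\E(1-X)\le\epsilon+\kappa$. If $\alpha\ge\frac12$, use $\operatorname{Cov}(t,X)\le\frac12\E(1-X)$. If $\alpha<\frac12$, use the fact that $X=\beta$ at unverified reports and $\beta\le X\le1$ elsewhere:
\[
\operatorname{Cov}(t,X)\le(1-\beta)\int_{1-\alpha}^1(t-\tfrac12)\,dt=\tfrac\alpha2(1-\alpha)(1-\beta)\le\tfrac\alpha2\,\E(1-X).
\]
In both cases $\E[tX]\le\frac12(\E X+\kappa)+\alpha\epsilon$. Now sum over agents. Each agent who receives nothing leaves quality at least $1-\epsilon$ unassigned, so the first terms total at most $V_0$ in expectation. The second terms total at most $\epsilon m$.
\end{proof}

\section{Conclusion}\label{sec:end}

With i.i.d.\ types, linear payoffs and public decisions, heterogeneous objects are optimally assigned by offering each agent a default and, above a cutoff, a lottery between an unverified and a verified prize. These lotteries stretch the stock of checks. Their randomness cannot be balanced across agents who arrive in sequence, which can raise the cost of sequential arrival from logarithmic to polynomial. The mechanism relies on the principal knowing how agents evaluate lotteries over qualities. The optimal design when she knows only how they rank the objects remains open.

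\section{Appendix}

For two stocks, let $\|\nu-\tilde\nu\|=\sum_{\ell=0,1}\int_0^1|N_\ell(y)-\tilde N_\ell(y)|\,dy$.

\begin{lemma}\label{lem:lip}
For all stocks $\nu$ and $\tilde\nu$, $|\Phi(\nu)-\Phi(\tilde\nu)|\le\|\nu-\tilde\nu\|$.
\end{lemma}

\begin{proof}
By symmetry it suffices to show $\Phi(\nu)\le\Phi(\tilde\nu)+\|\nu-\tilde\nu\|$. This is clear if $\tilde\nu=0$. Otherwise, let $j$ range over the tagged and untagged objects that have positive mass in $\tilde\nu$. The IC rules that verify only tagged objects form a convex set, and assigning nothing satisfies the finitely many supply constraints strictly. So there are Lagrange multipliers $\pi_j\ge0$ with no duality gap.

Maximising the Lagrangian is the one-period problem solved in the proof of Theorem~\ref{thm:opt}. Its data are $a_0=0$ and $a_j=-\pi_j$, with $b_j=-\pi_j$ for tagged objects and $b_j=-\infty$ for the others. Hence $\Phi(\tilde\nu)=\E Z+\sum_j\pi_j\tilde\nu(j)$.

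The score $\sigma$ is nonnegative and nondecreasing. If $\phi(1)>w$, then $\sigma\le1$ by \eqref{eq:below}. Otherwise $\sigma$ is a constant no smaller than $\mu$, and we lower it to $\mu$. In both cases $\sigma$ and $v=\max\{t,\sigma\}$ lie in $[0,1]$, and $\E\sigma\ge\mu$.

Give weight $\sigma(t)x$ to an untagged object of quality $x$ assigned to type $t$, and weight $v(t)x$ to a tagged one. The weight of $j$ is at most $Z(t)+\pi_j$, and $Z\ge0$. So every assignment within the supply $\tilde\nu$, whether IC or not, has expected weight at most $\Phi(\tilde\nu)$.

Now take a rule feasible for $\nu$. By \eqref{eq:score}, its payoff is at most its expected weight. Replace each object it assigns by the object at the same position in the corresponding list of $\tilde\nu$, or by nothing if that list has ended. The new assignment is within the supply $\tilde\nu$. The total absolute change in quality is at most $\|\nu-\tilde\nu\|$, and so is the change in weight.
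\end{proof}

\begin{lemma}\label{lem:cross}
Let $\psi,\hat\psi:[0,1]\to[0,1]$ be continuous concave functions vanishing at zero, with $\hat\psi$ random. Let $\hat e\in[0,1]$ be random with mean $e$, and suppose $\psi(1)\ge e+\eta$ with $\eta>0$. Let $u_0$ be the first point at which $\psi=e$, and put $g=\hat\psi-\hat e$. Then
\[
\int_0^1\bigl[\min\{\psi,e\}-\E\min\{\hat\psi,\hat e\}\bigr]du
\le\int_0^{u_0}(\psi-\E\hat\psi)\,du+\frac{4\,\E g(u_0)^2}{\eta^2}+\Pr\bigl(g(1)<\tfrac\eta2\bigr).
\]
\end{lemma}

\begin{proof}
We have $\psi\le e$ before $u_0$ and $\psi\ge e$ after it. So the left side equals $\int_0^{u_0}(\psi-\E\hat\psi)\,du+\E T$, where $T=\int_0^{u_0}g^+du+\int_{u_0}^1g^-du\le1$. It suffices to show that $T\le4g(u_0)^2/\eta^2$ whenever $g(1)\ge\eta/2$. This is immediate if $|g(u_0)|\ge\eta/2$.

Otherwise, let $u_1$ be the zero of $g$. Since $g(1)$ exceeds both $g(u_0)$ and $g(u_1)$, concavity makes $g$ increasing on $[0,\max\{u_0,u_1\}]$ and positive after $u_1$. Thus $T\le|u_0-u_1|\,|g(u_0)|$. The slope of $g$ between $u_0$ and $u_1$ is at least its slope between $u_1$ and $1$, which is at least $\eta/2$. Hence $T\le2g(u_0)^2/\eta$.
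\end{proof}

\begin{lemma}\label{lem:gap}
Under the assumptions of Theorem~\ref{thm:upper}(ii), let $\nu$ and $\hat\nu=\hat\nu^r$ be as in its proof. Put $\beta=\int x\,d\nu_0$ and $\bar\beta=\max\{\beta,x_k\}$. Then
\[
U(\nu)-\E\Phi(\hat\nu)\le C\min\Bigl\{\frac1{\bar\beta r},\ \sqrt{\frac\beta r}+\frac1r\Bigr\},
\]
where $C$ depends only on $\underline f$ and $\eta$.
\end{lemma}

\begin{proof}
Let $g$ be a function on $[0,1]$ with $g(0)=0$ and total variation $\mathrm{TV}(g)$. Given the tags, $\int g\,d\hat\nu_\ell$ is the mean of $r$ draws without replacement. Summation by parts shows that its conditional expectation is within $\mathrm{TV}(g)/n$ of $\int g\,d\nu_\ell$. Therefore
\begin{equation}\label{eq:var}
\operatorname{Var}\int g\,d\hat\nu_\ell\le\frac1r\int g^2d\nu_\ell+\frac{\mathrm{TV}(g)^2}{n^2}.
\end{equation}
In particular $\operatorname{Var}\hat N_1(y)\le2/r$. We write \eqref{eq:U} as
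\begin{equation}\label{eq:U2}
U(\nu)=\beta\mu+\int_0^1\!\!\int_0^1\min\{\psi(\bar F(t)),N_1(y)\}\,dt\,dy .
\end{equation}
We apply Lemma~\ref{lem:cross} twice, for each $y$, with $e=N_1(y)$ and $\hat e=\hat N_1(y)$. Note that $\psi(1)-e\ge1-|\nu|\ge\eta$. In both applications, the integrand on the left of that lemma is nonnegative by Jensen's inequality. Passing from $du$ to $dt$ therefore costs a factor of at most $1/\underline f$.

\emph{The second bound.} Let $\nu^\circ=(\nu_0,\hat\nu_1)$. By \eqref{eq:var} and $\int_0^1N_0(y)\,dy=\beta$,
\[
\E\|\hat\nu-\nu^\circ\|\le\int_0^1\Bigl(\sqrt{N_0(y)/r}+1/n\Bigr)dy\le\sqrt{\beta/r}+1/n .
\]
If $|\nu^\circ|\le1$, then $\Phi(\nu^\circ)$ is at least the right side of \eqref{eq:U2} with $\hat N_1$ in place of $N_1$. That expression never exceeds $2$, and $\Pr(|\nu^\circ|>1)\le C/r$ by Chebyshev's inequality. Lemma~\ref{lem:cross} with $\hat\psi=\psi$, together with Chebyshev's inequality, shows that its mean is at least $U(\nu)-C/r$. Lemma~\ref{lem:lip} now gives the second bound.

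\emph{The first bound.} If $\beta<1/n$, it follows from the second. So assume $\beta\ge1/n$. The integrand defining $G$ in \eqref{eq:z} has square at most $x$ and total variation at most $2$. By \eqref{eq:var}, every $\hat G(u,\rho)$ has variance at most $5\beta/r$. This includes $\hat\beta=\hat G(1,0)$, so $\Pr(\hat\beta<\beta/2)\le20/(\beta r)$. Put $R=2/\bar\beta$ and
\[
\psi_R(u)=u-\int_0^RG(u,\rho)^+d\rho,\qquad\hat\psi_R(u)=u-\int_0^R\hat G(u,\rho)^+d\rho .
\]
These functions are concave in $u$ and in the stock, and $\psi\le\psi_R\le u$.

For any stock with $R\ge1/\max\{\beta,x_k\}$, replacing $\psi$ by $\psi_R$ leaves \eqref{eq:U2} unchanged. Indeed, for $u\le h$ we have $z'\le1$, so the segment defining $z(u)$ contains only qualities of at least $\max\{\beta,x_k\}$. Then $G(u,\rho)\le0$ for $\rho>R$, and $\psi_R(u)=\psi(u)$. For $u>h$, both functions are at least $|\nu_1|$. This observation applies to $\nu$. It applies to $\hat\nu$ unless $\bar\beta=\beta$ and $\hat\beta<\beta/2$, an event of probability at most $20/(\bar\beta r)$ on which the replacement changes \eqref{eq:U2} by at most one.

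Since $\Phi(\hat\nu)\ge U(\hat\nu)$ and $\E\hat\beta=\beta$, it remains to bound by $C/(\bar\beta r)$ each of the three terms in Lemma~\ref{lem:cross} for $\psi_R$ and $\hat\psi_R$.

For the first term, fix $\rho$. The function $u\mapsto\hat G(u,\rho)$ is affine with slope $\hat\beta$ and vanishes somewhere in $[0,1]$. So $\int_0^1\hat G^+du=\hat G(1,\rho)^2/(2\hat\beta)$, where $0/0=0$. Let $u^*$ be the zero of $G(\cdot,\rho)$, and put $G^*=\hat G(u^*,\rho)$. Then $\E G^*=0$, $|G^*|\le\hat\beta$, and $\hat G(1,\rho)=(1-u^*)\hat\beta+G^*$. Expanding the square gives
\[
\int_0^1\bigl(\E\hat G^+-G^+\bigr)du=\E\frac{(G^*)^2}{2\hat\beta}\le\frac{\E(G^*)^2}{\beta}+\frac\beta4\Pr\bigl(\hat\beta<\tfrac\beta2\bigr)\le\frac{10}r .
\]
The integrand is nonnegative, so the first term is at most $10R/r$.

For the second term, Minkowski's inequality gives
\[
\bigl(\E g(u_0)^2\bigr)^{1/2}\le R\sqrt{5\beta/r}+\sqrt{2/r}\le C/\sqrt{\bar\beta r}.
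\]
For the third, $g(1)\ge1-|\hat\nu|$. This is the fraction of blanks among the remaining items, which has mean at least $\eta$ and variance at most $1/r$. So $\Pr(g(1)<\eta/2)\le4/(\eta^2r)$.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $\chi_1,\dots,\chi_n$ be an adapted sequence with $|\chi_i|\le1$ and conditional means $g_i$. Suppose $J\ge1$ and $\E\min\{\sum_i\chi_i^2,J\}\ge J/2$. Then, for an absolute constant $c>0$,
\[
\Delta:=\E\Bigl(\sum_i\chi_i\Bigr)^++\E\sum_ig_i^-\ge c\sqrt J .
\]
\end{lemma}

\begin{proof}
We may assume $\Delta\le J/16$. Note that $\E\sum_i|g_i|=\E\sum_i\chi_i+2\E\sum_ig_i^-\le2\Delta$. Let $M$ be the martingale that starts at zero and has increments $\chi_i-g_i$, and let $[M]$ be the running sum of its squared increments. Since $(\chi_i-g_i)^2\ge\chi_i^2-2|g_i|$, we have $\E\min\{[M]_n,J\}\ge J/4$.

Let $\tau$ be the first time at which $[M]\ge J$, or $n$ if there is none. Then $[M]_\tau\le5J$ and $\E M_\tau^2=\E[M]_\tau\ge J/4$. The inequality of \citet{burk} states that $\E M_\tau^4\le C\,\E[M]_\tau^2$ for an absolute constant $C$. By H\"older's inequality,
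\[
\E|M_\tau|\ge\frac{(\E M_\tau^2)^{3/2}}{(\E M_\tau^4)^{1/2}}\ge c\sqrt J .
\]
On the other hand, $\E|M_\tau|\le\E|M_n|=2\E M_n^+\le2\Delta$.
\end{proof}

\end{document}
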